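# POACH: Horizon-Free Representation Learning in Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

If the dynamics do not change with time and the total reward is at most one, tabular and linear MDPs can be learned from a number of episodes that is polylogarithmic in the horizon $H$. When the representation must also be learned, the worst case is linear in $H$. We show that in block MDPs the standard reachability assumption restores the polylogarithmic rate. This holds for every finite class of decoders, with no model of the emissions and no bound on the eluder dimension. It follows from a more general theorem: any block MDP can be learned at this rate, given polylogarithmically many unlabeled observations in which each latent state is well represented. The same assumptions do not help in low rank MDPs with simplex features, even at rank three. Our guarantees are statistical: the algorithm enumerates the decoder class.

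## 1 Introduction

Long horizons are often blamed for the difficulty of reinforcement learning (RL). Jiang and Agarwal (2018) asked whether they raise the sample complexity once the total reward is normalized to one. For tabular MDPs they essentially do not (Wang et al., 2020), and the same holds for low rank MDPs with known features (Zhang et al., 2024). Bounds that are at most polylogarithmic in the horizon $H$ are called *horizon-free*.

The first question is whether such bounds survive representation learning. In the worst case they do not. Huang and Cheng (2026) prove a lower bound linear in $H$ for low rank MDPs with unknown features. In their instances the agent can wait for a rare observation, but it can test only one such observation per episode.

The second question is whether rare states are the only obstacle. The basic model of representation learning is the block MDP, which is commonly studied under a reachability assumption that excludes rare latent states (Du et al., 2019; Misra et al., 2020). A difficulty remains. A decoder that errs on a $1/H$ fraction of the observations can ruin a policy, and a rich class contains many such decoders, each wrong in a different place. To our knowledge, all existing bounds for general decoder classes in this model are polynomial in $H$, and no lower bound shows that they must be.

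We settle this case of the Jiang–Agarwal question. Our analysis resembles that of FLAMBE (Agarwal et al., 2020). The latter transfers errors between policies through the true latent variables, and it bounds exploration with a potential defined on those variables, although the learner never identifies them. We argue similarly for the observations that are typical for their latent state, and handle the remaining ones by a vote among the candidate decoders.

| Method | Setting | Dependence on $H$ |
|---|---|---|
| Wang et al. (2020); Zhang et al. (2021, 2022) | tabular | polylogarithmic or none |
| Zhang et al. (2024) | low rank, known features | polylogarithmic |
| Huang et al. (2024); Wang et al. (2024) | small eluder dimension | polylogarithmic |
| Du et al. (2019); Misra et al. (2020) | block MDP, reachability | polynomial |
| Huang and Cheng (2026) | low rank, unknown features | linear, and tight |
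| POACH (this paper) | block MDP, reachability or unlabeled data | polylogarithmic |

*Table 1: Dependence of the number of episodes on the horizon, with rewards scaled so that their total is at most one.*

**Our contributions.**

1. **Horizon-free learning.** We give an algorithm, POACH, that learns any block MDP from a horizon-free number of episodes and unlabeled observations. Under reachability the learner can generate these observations itself.
2. **Limits.** If each latent state makes up a fraction at least $p$ of the unlabeled data, POACH uses a number of episodes nearly linear in $1/p$. This is necessary for $1/p\lesssim H$. The result does not extend to simplex features, so the two models, which Agarwal et al. separated in expressiveness, also differ exponentially in their dependence on the horizon.

## 2 Block MDPs

We consider episodes $(x_0,a_0,r_0,\dots,x_{H-1},a_{H-1},r_{H-1},x_H)$ over a countable observation space $\mathcal X$, with $K$ actions. Write $[S]=\{1,\dots,S\}$, where $S\ge2$.

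**Definition 1.** A time-homogeneous *block MDP* has a decoder $\phi^\star:\mathcal X\to[S]$ and emission distributions $O_s$ supported on $\{\phi^\star=s\}$. With $s_h=\phi^\star(x_h)$, the pair $(r_h,s_{h+1})$ is drawn from a law that depends only on $(s_h,a_h)$, and then $x_{h+1}\sim O_{s_{h+1}}$.

Rewards are nonnegative, and $\sum_h r_h\le1$ almost surely under every policy. The start $x_0$ is fixed and is the only observation of its latent state. A random start can be modeled with one extra step and one extra latent state.

The learner replaces $r_h$ by a coin $b_h\sim\mathrm{Ber}(r_h)$, which preserves values. Let $P^\star(b,s'\mid s,a)$ be the law of $(b_h,s_{h+1})$. The probability that $(b_h,x_{h+1})$ falls in a set $E=\{b\}\times Z$ is then
$$T(E\mid s,a)=\sum_{s'}P^\star(b,s'\mid s,a)\,O_{s'}(Z).\tag{1}$$

**Function approximation.** The latent dynamics, rewards and emissions are unknown and otherwise unrestricted.

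**Assumption 1 (Realizability).** The learner has a finite class $\Phi$ of maps $\mathcal X\to[S]$ that contains $\phi^\star$.

We also use one of the following two conditions.

**Assumption 2 (Unlabeled observations).** The learner can draw independent samples from $\nu=\sum_s w_sO_s$, where the unknown weights satisfy $w_s\ge p$ for a known $p>0$.

These samples carry no labels, actions, rewards or temporal order, and the learner cannot reset to them. The assumption does not restrict the dynamics, since every block MDP has such a $\nu$ with $p=1/S$.

**Assumption 3 (Reachability).** Every latent state can be reached. For all $h$ and $s$, $\max_\pi\mathbb P_\pi[s_h=s]$ is either zero or at least a known $\eta>0$.

**Learning goal.** Let $J(\pi)$ be the expected total reward of $\pi$. We seek an *$\varepsilon$-optimal* policy, meaning $J(\hat\pi)\ge\max_\pi J(\pi)-\varepsilon$.

## 3 Related work

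**Horizon-free RL.** After Wang et al. (2020), tabular bounds were sharpened by Zhang et al. (2021), and were made independent of $H$ by Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026). The closest results with nonlinear function approximation are those of Huang et al. (2024) and Wang et al. (2024). They require a model class and scale with its eluder dimension. Under our assumptions the eluder dimension can be of order $|\Phi|$, as in the example of Section 5.1.

**Representation learning.** Du et al. (2019) and Misra et al. (2020) learn block MDPs under reachability, and Mhammedi et al. (2023) remove that assumption. Agarwal et al. (2020) treat low rank MDPs, for which Huang and Cheng (2026) obtain near-optimal worst-case rates. Misra et al. (2024) learn decoders from action-free videos. All of these bounds are polynomial in $H$.

**Borrowed tools.** We use optimistic elimination (Jiang et al., 2017), tests on the common refinement of two partitions (Xie and Jiang, 2021), and the halving algorithm (Littlestone, 1988). Our lower bounds use the waiting construction of Huang and Cheng (2026). What we add there is the observation of which assumptions it satisfies.

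## 4 Sources of horizon dependence

We first record that rare latent states are costly.

**Proposition 1.** Let $k\ge3$, $H\ge k+2$ and $\varepsilon\le1/32$. There are $k$ block MDPs with $S=5$ and $K=2$, sharing a class of $k$ decoders and a distribution $\nu$, that satisfy Assumptions 1–3 with $p=1/(2k)$ and $\eta=1/k$. Any algorithm that is $\varepsilon$-optimal with probability $2/3$ on each of them needs at least $k/(864\varepsilon^2)$ episodes, even if it knows $\nu$.

**Simplex features.** Agarwal et al. (2020) study the larger class of kernels $\sum_z f_z(x,a)\mu_z$, where $f(x,a)$ is a distribution over latent variables $z$ and each $\mu_z$ is a distribution over $\mathcal X$. In that class, excluding rare latent variables does not help.

**Proposition 2.** Let $H\ge5$ and $\varepsilon\le1/32$. There are $H-2$ MDPs with simplex features of dimension three whose learning requires $(H-2)/(864\varepsilon^2)$ episodes. The distributions $\mu_z$ are known, and each latent variable that can occur at a step can be reached there with probability at least $1/2$.

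**Relative errors.** We cannot hope to label all but a $1/H$ fraction of the observations correctly. The next lemma shows that it is enough to predict transitions between labels with small *relative* error.

A *latent model* $P$ assigns to each label $\sigma\in[S]$ and action $a$ a distribution over outcomes $y=(b,\sigma')\in\{0,1\}\times[S]$. Its clipped values are $V^P_H=0$ and
$$V_h^P(\sigma)=\min\Big\{1,\ \max_a\sum_{b,\sigma'}P(b,\sigma'\mid\sigma,a)\big(b+V^P_{h+1}(\sigma')\big)\Big\}.$$
Let $\pi_h^P(\sigma)$ be a maximizing action.

**Lemma 3.** Let $P$ be a latent model, let $\psi:\mathcal X\to[S]$ be any map, and let $\pi$ play $a_h=\pi_h^P(\psi(x_h))$. Let $Q(\cdot\mid s,a)$ be the true law of $(b_h,\psi(x_{h+1}))$ given $s_h=s$ and $a_h=a$. For $0\le\kappa\le1/(8S)$, define
$$e(\sigma,s,a)=\sum_y\big(|Q(y\mid s,a)-P(y\mid\sigma,a)|-\kappa P(y\mid\sigma,a)\big)_+ .$$
Then
$$V_0^P(\psi(x_0))-J(\pi)\le20\kappa S+9\,\mathbb E_\pi\min\Big\{1,\sum_h e(\psi(x_h),s_h,a_h)\Big\}.$$

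Stability under relative perturbations is known for discounted problems (Solan, 2003), and Li et al. (2021) prove related finite-horizon bounds. The version above allows the label process to be non-Markovian. Proofs for this section are in Appendix A.

## 5 Main results

### 5.1 Algorithm description

POACH stands for "Peeling, Optimism And Consensus Halving." An example shows why optimism alone is not enough.

Suppose that two latent states are equally likely at each step. The action *skip* is always safe. The action *collect* pays $1/H$ in state 1 and ends the episode in state 2. Let each candidate $\phi_i$ mislabel its own $10/H$ fraction of state 2 as state 1. The policy of $\phi_i$ usually dies early. However, it skips on the other candidates' errors, so its failure refutes none of them. An optimistic learner may therefore try order $H$ candidates. POACH instead repairs a decoder before using it.

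**Cells.** The *cells* of a pair $(\phi,\phi')$ are the sets $\{\phi=\sigma,\phi'=t\}$. We estimate all their masses from one initial unlabeled sample, and delete from $\Phi$ every decoder that has a label of estimated mass below $p/2$.

A cell is *thick* if its estimated mass is at least $\gamma$, and *thin* otherwise. We will have $\gamma\le p/(2S)$, so every class $\{\phi'=t\}$ contains a thick cell. Given $\phi$, fix one such cell for each $(\phi',t)$. The *vote* of $\phi'$ at $x$ is the $\phi$-label of the cell fixed for $(\phi',\phi'(x))$.

**Feasibility.** For a set of transitions, let $N(A,a)$ count the steps with $x_h\in A$ and $a_h=a$. Let $N(A,a,E)$ count those that also have $(b_h,x_{h+1})\in E$. Given $\phi$ and $y=(b,\sigma')$, put
$$E_y=\{b\}\times\{\phi=\sigma'\},\qquad L_y^{\phi'}=\{(b,x)\in E_y: x\text{ lies in a thin cell of }(\phi,\phi')\}.$$
The pair $(\phi,P)$ is *feasible* if all past data, pooled, satisfy
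$$|N(A,a,E_y)-N(A,a)P(y\mid\sigma,a)|\le\alpha N(A,a)P(y\mid\sigma,a)+B,\tag{F1}$$
$$N(A,a,L_y^{\phi'})\le2\alpha N(A,a)P(y\mid\sigma,a)+B\tag{F2}$$
for all $\phi'\in\Phi$, all cells $A=\{\phi=\sigma,\phi'=t\}$, and all $a,y$. Condition (F2) rejects a hypothesis that explains a transition into $\sigma'$ by observations that are atypical of $\sigma'$.

> **Algorithm 1: POACH**
>
> For rounds $j=1,\dots,j_{\max}$:
> 1. Choose a feasible $(\phi,P)$ that maximizes $V_0^P(\phi(x_0))$. Set $W\leftarrow\Phi$.
> 2. While $W\neq\emptyset$:
>    - Set $(G,\psi)\leftarrow\mathrm{Repair}(\phi,W)$.
>    - Collect a *batch* of $n$ episodes with the policy $a_h=\pi_h^P(\psi(x_h))$.
>    - Let $W'$ be the members of $W$ that fail (T1) or (T2) on this batch.
>    - If $|W'|<|W|/(2S)$, return this policy. Otherwise set $W\leftarrow W\setminus W'$.

> **Algorithm 2: Repair$(\phi,W)$**
>
> Set $G_0=\mathcal X$. For passes $i=0,1,\dots$:
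> 1. From a fresh unlabeled sample, estimate $\nu(G_i\cap\{\phi=\sigma,\phi'=t\})$ for all $\phi'\in W$ and all $\sigma,t$. Say that $\phi'$ *supports* $(\sigma,t)$ if the estimate is at least $\tau$.
> 2. Let $G_{i+1}$ consist of the $x\in G_i$ such that at least half of the $\phi'\in W$ support $(\phi(x),\phi'(x))$.
> 3. From another fresh sample, estimate $\nu(G_i\setminus G_{i+1})$. If the estimate is at most $\tau/4$, set $G=G_{i+1}$ and stop.
>
> Return $G$ and $\psi$, where $\psi=\phi$ on $G$, and $\psi(x)$ is the most common vote in $W$ for $x\notin G$.

**Tests.** From now on, "supports" refers to the last pass. For $y=(b,\sigma')$, put
$$C_y=\{b\}\times(G\cap\{\phi=\sigma'\}),\qquad R_y^{\phi'}=\{b\}\times\{x\notin G:\phi'\text{ votes }\sigma'\text{ at }x\}.$$
The tests for $\phi'$ use counts from the current batch only, and range over all $\phi''\in\Phi$ and all $u,a,y$. The first applies to $A=\{\psi=\sigma,\phi'=t,\phi''=u\}$ whenever $\phi'$ supports $(\sigma,t)$:
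$$|N(A,a,C_y)-N(A,a)P(y\mid\sigma,a)|\le10\alpha N(A,a)P(y\mid\sigma,a)+9B.\tag{T1}$$
The second applies to every $A=\{\psi=\sigma,\phi''=u\}$:
$$N(A,a,R_y^{\phi'})\le2\alpha N(A,a,C_y)+2B.\tag{T2}$$

### 5.2 Theoretical results

**Theorem 4.** Let $\varepsilon,\delta\in(0,1)$, and suppose that Assumptions 1 and 2 hold. With the parameters of Appendix B, POACH returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses
$$\tilde O\left(\frac{S^{18}K^2\log^2(e|\Phi|/\delta)}{p\,\varepsilon^4}\right)$$
episodes, where the hidden logarithmic factors depend on $H$ as $O(\log H\cdot\log\log H)$. The number of unlabeled observations is $\mathrm{poly}(S,K,1/p,1/\varepsilon,\log(|\Phi|/\delta),\log H)$.

Every block MDP admits a mixture with $p=1/S$. So, at fixed $S,K,\varepsilon,\delta$ and with $|\Phi|\le\mathrm{poly}(H)$, polylogarithmically many samples from that mixture lower the worst-case number of episodes from $\Omega(H)$ to $\mathrm{polylog}(H)$.

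**Learning without side information.** Under reachability, no external data is needed.

**Theorem 5.** Under Assumptions 1 and 3, an $\varepsilon$-optimal policy can be learned with probability at least $1-\delta$ from
$$\mathrm{poly}\big(S,K,1/\eta,1/\varepsilon,\log(|\Phi|/\delta),\log H\big)$$
episodes.

**Challenges in the analysis.** The first challenge is that an error on a tiny set of observations teaches us little about other hypotheses. The repair step ensures that, for every observation, many voters place it in a cell of substantial mass. Any harmful error therefore makes many voters fail a test.

The second challenge is that the true decoder can also be removed from $W$. This is where exploration happens. If $\phi^\star$ fails, the error lies on a substantial part of a true latent state, and that part must have been underexplored. This gives the explore-or-terminate alternative used in FLAMBE.

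The third challenge is that repairs change far more than a $1/H$ fraction of the labels. By (1), a set that is a small fraction of a latent state remains a small fraction of it under every roll-in. Conditions (F2) and (T2) turn this fact into the relative error bounds that Lemma 3 requires. The argument needs the variable that generates an observation to determine its dynamics as well, which fails for simplex features.

## 6 Discussion

In block MDPs, rich observations cause a polynomial dependence on the horizon only when some latent state is hard to sample. Three questions remain. Can the guarantee be obtained with an optimization oracle in place of enumeration? What are the optimal exponents of $S$ and $1/\varepsilon$? Is it enough for the unlabeled data to cover only the states that an optimal policy visits?

## Appendix A Proofs for the structural results

### A.1 Proofs of Propositions 1 and 2

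Let $\mathcal X=\{x_0,u_1,\dots,u_k,\mathsf{win},\mathsf{end}\}$, with actions *wait* and *stop*. Define $M_j$ for $j=0,\dots,k$ as follows.

- Either action at $x_0$, and *wait* at any $u_i$, leads to a uniform draw from $\{u_1,\dots,u_k\}$.
- At $u_i$, *stop* leads to $\mathsf{win}$ with probability $\frac12+8\varepsilon\mathbf 1\{i=j\}$, and otherwise to $\mathsf{end}$.
- The observation $\mathsf{win}$ pays one and leads to $\mathsf{end}$, which is absorbing. There are no other rewards.

For $j\ge1$, $M_j$ is a block MDP with classes $\{x_0\}$, $\{u_j\}$, $\{u_i:i\ne j\}$, $\{\mathsf{win}\}$ and $\{\mathsf{end}\}$, and it has $\eta=1/k$. Let $\nu$ put mass $1/(2k)$ on each $u_i$ and $1/6$ on each other observation. Then $p=1/(2k)$.

Let $q_i(\pi)$ be the probability that $\pi$ stops at $u_i$ by step $H-2$. It does not depend on $j$, and $\sum_iq_i(\pi)\le1$. In $M_j$ we have $J(\pi)\le\frac12+8\varepsilon q_j(\pi)$. Waiting for $u_j$, and stopping at step $H-2$ in any case, earns at least $\frac12+8\varepsilon(1-1/e)$. An $\varepsilon$-optimal policy therefore has $q_j\ge1-1/e-1/8>1/2$. The events $\{q_j(\hat\pi)>1/2\}$ are disjoint.

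Suppose the algorithm uses at most $N$ episodes, of which $N_j$ stop at $u_j$. Let $\mathbb P_j$ be the law of its run in $M_j$. For $\Delta\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\Vert\mathrm{Ber}(\frac12+\Delta))\le3\Delta^2$. The chain rule thus gives $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_j)\le192\varepsilon^2\,\mathbb E_0N_j$. By Pinsker's and Jensen's inequalities,
$$\frac23\le\frac1k\sum_{j=1}^k\mathbb P_j[q_j(\hat\pi)>1/2]\le\frac1k+\sqrt{96\varepsilon^2N/k}.$$
Since $k\ge3$, we get $N\ge k/(864\varepsilon^2)$. This proves Proposition 1.

For Proposition 2, take $k=H-2$. Every transition is a mixture of three fixed distributions: the uniform distribution on the $u_i$, and the point masses at $\mathsf{win}$ and $\mathsf{end}$. The first can be reached with probability one at every step $h\ge1$. The other two cannot occur at step one, and each can be reached with probability at least $1/2$ at every later step, by using a suitable stopping rule. For $\mathsf{win}$, stop at the previous step. For $\mathsf{end}$, the same rule gives probability $\frac12-8\varepsilon/k$, so we add a third action that leads from every $u_i$ directly to $\mathsf{end}$ and acts like the other two elsewhere. This action gives no reward and no information, so the lower bound is unchanged. ∎

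### A.2 Proof of Lemma 3

Write $V_h=V_h^P$, $\sigma_h=\psi(x_h)$, $v_h=V_h(\sigma_h)$, $\Delta_h=v_{h+1}-v_h$ and $e_h=e(\sigma_h,s_h,a_h)$. Let $\mathbb E_h$ condition on the history through $a_h$.

Let $h^\ast$ be the first $h$ with $e_0+\dots+e_h\ge1$, or $H$ if there is none. The event $\{h<h^\ast\}$ is determined by the history through $a_h$. With $\zeta=\mathbb E\min\{1,\sum_he_h\}$, we have
$$\mathbb P[h^\ast<H]\le\zeta,\qquad\mathbb E\sum_{h<h^\ast}e_h\le\zeta.$$

**One step.** Let $P_h=P(\cdot\mid\sigma_h,a_h)$, $Q_h=Q(\cdot\mid s_h,a_h)$ and $g(b,\sigma')=b+V_{h+1}(\sigma')-v_h$. Then $|g|\le2$ and $P_hg\ge0$. By the definition of $e_h$,
$$\sum_y|Q_h(y)-P_h(y)|\,|g(y)|\le\kappa P_h|g|+2e_h.$$
As $\kappa\le1/2$, this implies $P_h|g|\le2Q_h|g|+4e_h$. Hence
$$\mathbb E_h[b_h+\Delta_h]=Q_hg\ge-d_h,\qquad d_h:=2\kappa\,\mathbb E_h|b_h+\Delta_h|+4e_h.\tag{2}$$
Put $D=\mathbb E\sum_{h<h^\ast}d_h$. Summing (2), and using $v_H=0$ and $v_h\le 1$, gives
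$$v_0-J(\pi)\le D+\zeta.\tag{3}$$

**Total movement of the value.** We use a discrete form of Tanaka's formula. Let $F_h(v)=\sum_\sigma(v-V_h(\sigma))_+$, which lies in $[0,S]$ for $v\in[0,1]$. Backward induction gives $V_{h+1}\le V_h$, so $F_{h+1}\ge F_h$.

When the argument of $F_h$ moves from $v_h$ to $v_{h+1}$, the term $\sigma=\sigma_h$ increases by $(\Delta_h)_+$. By convexity, each other term increases by at least $\mathbf 1\{v_h>V_h(\sigma)\}\Delta_h$. Thus
$$F_{h+1}(v_{h+1})-F_h(v_h)\ge(\Delta_h)_++k_h\Delta_h,$$
where $k_h\in[0,S]$ is known at step $h$. By (2), $\mathbb E_h[k_h\Delta_h]\ge-S(\mathbb E_hb_h+d_h)$. Since $\mathbb E\sum_hb_h\le1$, summing gives
$$\mathbb E\sum_{h<h^\ast}(\Delta_h)_+\le2S+SD.$$
Using $|\Delta|=2\Delta_+-\Delta$ and $S\ge2$,
$$\mathbb E\sum_{h<h^\ast}|b_h+\Delta_h|\le1+2(2S+SD)+1\le5S+2SD.$$
Therefore $D\le10\kappa S+4\kappa SD+4\zeta$. As $4\kappa S\le1/2$, we obtain $D\le20\kappa S+8\zeta$. Substituting in (3) proves the lemma. ∎

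## Appendix B Analysis of POACH

**Parameters.** Let $L=\ln\big(2SKH\ln(e|\Phi|/\delta)/(p\varepsilon)\big)$. For absolute constants $c_1,c_2$ chosen below, set
$$\alpha=\frac{\varepsilon}{800S^2},\qquad\gamma=\frac{\alpha p}{2S},\qquad\tau=\frac{\alpha\gamma}{12S^2},\qquad j_{\max}=\Big\lceil\frac{c_1S^3KL}{\tau}\Big\rceil,$$
$$\ell=c_2\ln\frac{j_{\max}SK|\Phi|}{\delta},\qquad B=\frac\ell\alpha,\qquad n=\Big\lceil\frac{2160S^5KB}{\varepsilon}\Big\rceil.$$
Each unlabeled sample has size $\lceil32\ell/\tau^2\rceil$. We use $\alpha\le1/10$ and $6S\alpha\le1$ without comment.

Each unsuccessful batch shrinks $W$ by a factor of at least $1-1/(2S)$. A round therefore has at most $I=\lceil2S\ln|\Phi|\rceil+1$ batches. The algorithm aborts if no pair is feasible or if Repair needs more than $18S^2+1$ passes. Neither happens on the event defined next.

**The good event.** Write $u\approx v$ if $|u-v|\le\alpha v+B$. For a set of transitions, let $\lambda(x,a)$ be the number of steps at which the latent state was $\phi^\star(x)$ and the policy would have played $a$ had it observed $x$. Consider the following statements.

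- **(G1)** Every mass estimate is within $\tau/8$ of its true value.
- **(G2)** $N(A,a,E)\approx\sum T(E\mid s_h,a)$, where the sum is over the steps counted by $N(A,a)$. This holds at the start of each round for every triple that appears in (F1) or (F2) for some $\phi$. It holds on each batch for every triple that appears in (T1) or (T2).
- **(G3)** $N(A,a)\approx\int_A\lambda(x,a)\,dO_s(x)$. This holds at the start of each round for all $A=\{\phi=\sigma,\phi^\star=s\}$ with $\phi\in\Phi$. It holds on each batch for all $A=\{\psi=\sigma,\phi^\star=s\}$.
- **(G4)** On each batch, the sum over episodes of $\min\{1,\sum_he_h\}$ is $\approx n\zeta$, with $e_h,\zeta$ as in Appendix A.2 and $\kappa=20S\alpha$.

The sets used with the pooled data are fixed by the initial sample. The sets used with a batch or a fresh sample are fixed before it is drawn. So each statement fails with probability at most $2e^{-\ell}$, by Hoeffding's inequality for (G1) and by Lemma 10 for the others. For (G3), reveal each latent state before its observation.

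The number of statements is polynomial in $j_{\max},S,K,|\Phi|$. For $c_2$ large enough, they all hold with probability at least $1-\delta$. We assume this from now on. In particular, $\phi^\star$ survives the initial deletion. Note that for $A\subseteq\{\phi^\star=s\}$, (G2) reads
$$N(A,a,E)\approx N(A,a)\,T(E\mid s,a).\tag{4}$$

We begin with the properties of the repaired decoder.

**Lemma 6.** Repair stops within $18S^2+1$ passes, and its output satisfies the following.

- (a) $\nu(G^c)\le3S^2\tau$ and $x_0\in G$.
- (b) If $\phi'$ supports $(\sigma,t)$, then $\nu(G\cap\{\phi=\sigma,\phi'=t\})\ge\tau/2$.
- (c) For every $x$, at least a $1/S$ fraction of the $\phi'\in W$ support $(\psi(x),\phi'(x))$.
- (d) If $Z=\{\phi=\sigma',\phi^\star=s'\}$ is thick, then $O_{s'}(G^c)\le\alpha\,O_{s'}(Z\cap G)$.

*Proof.* Fix $\phi'$. For each cell that $\phi'$ ever fails to support, intersect that cell with $G_i$ at the first pass $i$ where this happens. The union $U_{\phi'}$ of these sets has mass at most $\frac98S^2\tau$. Every removed point lies in $U_{\phi'}$ for more than half of the $\phi'\in W$. So the total mass removed is at most $\frac94S^2\tau$ at all times.

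Every pass but the last removes mass more than $\tau/8$, which bounds the number of passes. Since $\nu(\{x_0\})\ge p>3S^2\tau$, part (a) follows.

A supported cell has mass at least $7\tau/8$ inside $G_i$, and the last pass removes at most $3\tau/8$. This gives (b).

Any thick cell $Z$ has mass at least $3\gamma/4$, while $\nu(G^c)\le\alpha\gamma/4$. Hence $\nu(Z\cap G)\ge\gamma/2$ and $\nu(G^c)\le\alpha\nu(Z\cap G)$. Dividing by $w_{s'}$ gives (d).

Finally, $\gamma/2\ge2\tau$, so each $\phi'\in W$ supports all its thick cells. For $x\notin G$, part (c) holds because at least a $1/S$ fraction of $W$ votes for $\psi(x)$. For $x\in G$, it holds by the definition of $G$. ∎

Next we show that the chosen hypothesis is optimistic, and accurate wherever past data is plentiful. When $\sigma,s,a,y$ are fixed, we abbreviate
$$\bar p=P(y\mid\sigma,a),\qquad q_C=T(C_y\mid s,a).$$

**Lemma 7.** In each round, $V_0^P(\phi(x_0))\ge\max_\pi J(\pi)$. Let $N_0=N(\{\phi=\sigma,\phi^\star=s\},a)$ be the count at the start of the round. Then for every $G$ produced in that round and all $\sigma,s,a,y$,
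$$N_0|q_C-\bar p|\le8\alpha N_0\bar p+7B.\tag{5}$$

*Proof.* The pair $(\phi^\star,P^\star)$ satisfies (F1) by (4). A thin cell has mass at most $2\gamma$. So the thin cells of $(\phi^\star,\phi')$ have total probability at most $2S\gamma/p=\alpha$ under each emission distribution. Now (1) and (4) give (F2), and the pair is feasible.

At every reachable pair $(h,s)$, the optimal value is at most one. Backward induction over these pairs shows that clipping has no effect on them. Thus $V_0^{P^\star}(\phi^\star(x_0))=\max_\pi J(\pi)$, which proves optimism.

Now consider the chosen $(\phi,P)$. Put $q=T(E_y\mid s,a)$ and $q_L=T(L_y^{\phi^\star}\mid s,a)$. Combining (4) with (F1) and (F2) for $\phi'=\phi^\star$ gives
$$N_0|q-\bar p|\le3\alpha N_0\bar p+3B,\qquad N_0q_L\le3\alpha N_0\bar p+3B.$$
Split $E_y\setminus C_y$ according to the next latent state, as in (1). Thin cells contribute at most $q_L$. By Lemma 6(d), thick cells contribute at most $\alpha q$. So $0\le q-q_C\le q_L+\alpha q$. The first bound above also gives $\alpha N_0q\le2\alpha N_0\bar p+B$. Adding the three bounds proves (5). ∎

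The next two lemmas form the explore-or-terminate argument.

**Lemma 8.** If POACH returns a policy, that policy is $\varepsilon$-optimal.

*Proof.* We use an averaging fact. If $f:W\to[0,1]$ has mean at least $1/S$, then $f\ge1/(2S)$ on at least $|W|/(2S)$ members of $W$. Fewer members than that failed on the last batch, so one of them passed both tests.

Fix $\sigma,s,a,y$. Let $N=N(\{\psi=\sigma,\phi^\star=s\},a)$ in the last batch, and assume $N>0$.

*Retained labels.* Let $f(\phi')$ be the fraction of these $N$ visits at whose observation $x$ the decoder $\phi'$ supports $(\sigma,\phi'(x))$. By Lemma 6(c), the mean of $f$ is at least $1/S$. So there are a passing $\phi'$ and a pair $(\sigma,t)$ that it supports such that $A=\{\psi=\sigma,\phi'=t,\phi^\star=s\}$ has count $N'\ge N/(2S^2)$.

Test (T1) with $\phi''=\phi^\star$, together with (4), gives
$$N'|q_C-\bar p|\le\alpha N'q_C+10\alpha N'\bar p+10B.$$
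Using $q_C\le\bar p+|q_C-\bar p|$, we get $N'|q_C-\bar p|\le13\alpha N'\bar p+12B$. Multiplying by $N/N'$ yields
$$N|q_C-\bar p|\le13\alpha N\bar p+24S^2B.\tag{6}$$

*Replaced labels.* For $y=(b,\sigma')$, let $R_y=\{b\}\times\{x\notin G:\psi(x)=\sigma'\}$ and $q_R=T(R_y\mid s,a)$. Each point of $R_y$ lies in $R_y^{\phi'}$ for at least a $1/S$ fraction of $W$.

If $q_R>0$, apply the averaging fact to $f(\phi')=T(R_y\cap R_y^{\phi'}\mid s,a)/q_R$. It gives a passing $\phi'$ with $T(R_y^{\phi'}\mid s,a)\ge q_R/(2S)$. Test (T2) with $\phi''=\phi^\star$, together with (4), gives $N\,T(R_y^{\phi'}\mid s,a)\le3\alpha Nq_C+4B$. In all cases, therefore,
$$Nq_R\le6S\alpha Nq_C+8SB.\tag{7}$$

*Combining.* In the notation of Lemma 3, $Q(y\mid s,a)=q_C+q_R$. By (6) and (7),
$$N|Q(y\mid s,a)-\bar p|\le(26+6S)\alpha N\bar p+48S^2B+8SB\le\kappa N\bar p+52S^2B,$$
where $\kappa=20S\alpha\le1/(8S)$. Sum over the $2S$ outcomes and the $S^2K$ triples $(\sigma,s,a)$. The total of $e_h$ over the batch is then at most $104S^5KB$, and (G4) gives $\zeta\le120S^5KB/n$.

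Since $\psi(x_0)=\phi(x_0)$, Lemmas 3 and 7 bound the suboptimality by
$$400S^2\alpha+1080S^5KB/n\le\varepsilon.\qquad∎$$

To measure exploration, define the following potential on the pooled data:
$$\Psi=\sum_{s,a}\int\ln\big(1+\lambda(x,a)\big)\,dO_s(x).$$
Like the elliptical potential in the analysis of FLAMBE, it is defined through the true representation and is unknown to the learner.

**Lemma 9.** Every round that ends with $W=\emptyset$ increases $\Psi$ by at least $\tau/(28S^2)$.

*Proof.* Consider the batch on which $\phi^\star$ is removed from $W$.

*The true decoder passes (T2).* Its vote on each latent state is the label of a thick cell. By (1) and Lemma 6(d), $T(R_y^{\phi^\star}\mid s,a)\le\alpha T(C_y\mid s,a)$ for all $s$ and $a$. Applying (G2) to both counts,
$$N(A,a,R_y^{\phi^\star})\le\alpha\,\frac{1+\alpha}{1-\alpha}\big(N(A,a,C_y)+B\big)+B\le2\alpha N(A,a,C_y)+2B.$$

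*Failure of (T1) implies new data.* So $\phi^\star$ fails (T1) for some $a,y$ and some $A\subseteq\{\psi=\sigma,\phi^\star=s\}$, where $\phi^\star$ supports $(\sigma,s)$. Let $N=N(A,a)$ in this batch, and put $\xi=|q_C-\bar p|-8\alpha\bar p$.

If $N\xi\le7B$, then (4) would give
$$|N(A,a,C_y)-N\bar p|\le\alpha N\bar p+(1+\alpha)N|q_C-\bar p|+B\le10\alpha N\bar p+9B,$$
and the test would pass. Hence $N\xi>7B$. On the other hand, (5) says that $N_0\xi\le7B$. Since $\xi\le1$, we conclude that
$$N>N_0\qquad\text{and}\qquad N>7B.\tag{8}$$

*New data raises the potential.* Define
$$A_0=\{\phi=\sigma,\phi^\star=s\},\qquad A_1=\{\psi=\sigma,\phi^\star=s\},\qquad A_2=A_0\cap G.$$
Then $A_2\subseteq A_1$. Let $\omega=O_s(A_2)$. Lemma 6(b) gives $\omega\ge\nu(A_2)\ge\tau/2$. Also $A_1\setminus A_2\subseteq G^c$ and $\nu(G^c)\le6S^2\nu(A_2)$, so $O_s(A_1)\le7S^2\omega$.

The policy acts through $\psi$ alone. So this batch adds the same integer $m\ge1$ to $\lambda(x,a)$ for every $x\in A_1$. By (G3), $N\le7.7S^2m\omega+B$. With (8), this gives $N\le9S^2m\omega$.

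Let $\lambda_0$ be the value of $\lambda(\cdot,a)$ at the start of the round. By (G3) and (8),
$$\int_{A_2}\lambda_0\,dO_s\le\int_{A_0}\lambda_0\,dO_s\le\frac{N_0+B}{1-\alpha}\le12S^2m\omega.$$
The function $z\mapsto\ln(1+m/(1+z))$ is convex and decreasing. No term of $\Psi$ ever decreases, so by Jensen's inequality the round increases $\Psi$ by at least
$$\int_{A_2}\ln\Big(1+\frac m{1+\lambda_0}\Big)dO_s\ \ge\ \omega\ln\Big(1+\frac1{13S^2}\Big)\ \ge\ \frac{\tau}{28S^2}.\qquad∎$$

**Final steps.** Suppose that all $j_{\max}$ rounds end without an output. The run has at most $j_{\max}InH$ steps, so Lemma 9 gives
$$\frac{j_{\max}\tau}{28S^2}\le SK\ln(1+j_{\max}InH).$$
The left side is at least $c_1SKL/28$. With $c_2$ fixed, the right side is $O(SK(L+\ln c_1))$. For $c_1$ large enough this is a contradiction. So POACH returns a policy, which is $\varepsilon$-optimal by Lemma 8.

Since $\tau=\Theta(\varepsilon^2p/S^7)$, we have
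$$j_{\max}=O\Big(\frac{S^{10}KL}{p\varepsilon^2}\Big),\qquad I=O\big(S\log(e|\Phi|)\big),\qquad n=O\Big(\frac{S^7K\ell}{\varepsilon^2}\Big).$$
The number of episodes is at most $j_{\max}In$. The horizon enters only through $L$ and $\ell$, which grow as $\log H$ and $\log\log H$. The number of unlabeled observations is $O(j_{\max}IS^2\ell/\tau^2)$. This proves Theorem 4. ∎

### B.1 Proof of Theorem 5

We use the main theorem of Mhammedi et al. (2023), in the following form. Consider a block MDP of horizon $H_0$ with a finite realizable decoder class $\Phi$. There is an algorithm that uses $\mathrm{poly}(S,K,H_0,1/\eta,\log(|\Phi|/\delta))$ episodes and returns, for each step $h$, a set $\Pi_h$ of polynomially many policies. With probability at least $1-\delta$, every $(h,s)$ with $\max_\pi\mathbb P_\pi[s_h=s]\ge\eta$ satisfies
$$\max_{\pi\in\Pi_h}\mathbb P_\pi[s_h=s]\ge\tfrac14\max_\pi\mathbb P_\pi[s_h=s].$$
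Their model is layered, which we arrange by appending the step to each observation and each label.

A shortest path of positive probability to any latent state has at most $S-1$ transitions. By Assumption 3, every latent state can therefore be reached with probability at least $\eta$ at some step $h\le\min\{S-1,H\}$. Run the algorithm above on these first steps only. Its cost is bounded independently of $H$.

Now draw such a step $h$ and a policy in $\Pi_h$ uniformly at random, and output $x_h$. For $h=0$, simply output $x_0$. Under any policy, the law of $x_h$ given $s_h$ is $O_{s_h}$. So the output satisfies Assumption 2, with $1/p$ polynomial in $S,K,1/\eta$ and $\log(|\Phi|/\delta)$. Each sample costs one episode. Applying Theorem 4, with failure probability $\delta/2$ in each phase, completes the proof. ∎

## Appendix C An auxiliary lemma

The following bound is standard.

**Lemma 10.** Let $Z_t\in[0,1]$ be an adapted sequence with conditional means $m_t$, and let $\alpha\in(0,1]$ and $\ell>0$. With probability at least $1-2e^{-\ell}$, for all $k$,
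$$\Big|\sum_{t\le k}(Z_t-m_t)\Big|\le\alpha\sum_{t\le k}m_t+\frac\ell\alpha.$$

*Proof.* Let $\theta=\pm\alpha$. By convexity, the conditional mean of $e^{\theta Z_t}$ is at most $\exp((e^\theta-1)m_t)\le\exp((\theta+\theta^2)m_t)$. Hence $\exp\big(\sum_{t\le k}[\theta(Z_t-m_t)-\alpha^2m_t]\big)$ is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Take a union bound over the two signs. ∎

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.
- J. Huang, H. Zhong, L. Wang, L. Yang. Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. *AISTATS*, 2024.
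- R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
- N. Jiang, A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- Z. Mhammedi, D. Foster, A. Rakhlin. Representation learning with multi-step inverse kinematics: An efficient and optimal approach to rich-observation RL. *ICML*, 2023.
- D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.
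- D. Misra, A. Saran, T. Xie, A. Lamb, J. Langford. Towards principled representation learning from videos for reinforcement learning. *ICLR*, 2024.
- E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 2003.
- R. Wang, S. Du, L. Yang, S. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
- Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
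- Z. Zhang, J. Lee, Y. Chen, S. Du. Horizon-free regret for linear Markov decision processes. *ICLR*, 2024.
- R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
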